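# Fewer Than n log n Fourier Features for Well-Conditioned Transfer Component Analysis in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature-based transfer component analysis (RF-TCA) replaces an $n\times n$ Gaussian kernel matrix by the Gram matrix of $N$ Fourier features drawn without looking at the data. Its known guarantee takes $N=O(n\log n)$, and a coupon collector effect makes this order necessary for independent frequencies. We show that correlated frequencies do better. For fixed dimension, accuracy and confidence, we construct a data-independent distribution of $O(n\sqrt{\log n}\,\log\log n)$ nonnegatively weighted frequencies that approximates, in spectral norm, any given Gaussian kernel matrix of bounded norm. Under conditioning and eigen-gap assumptions, the same number suffices to recover a fixed number of transfer components. We also show that a power of the logarithm must remain. Even for data on a line, with kernel matrix close to the identity, every data-independent choice of frequencies and nonnegative weights needs more than $n(\log n)^{1/4}/\log\log n$ frequencies to reach spectral error $1/2$ with constant probability.

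## 1 Introduction

Transfer component analysis (TCA) [1] represents source and target data by the leading eigenvectors of a centered rank-one modification of their kernel matrix $\mathbf K$. Feng, Wang, Li, Qiu and Liao [2] replace $\mathbf K$ by a Gram matrix of random Fourier features [3]. When $\mathbf K$ is well conditioned and an eigen-gap is present, they show that $O(n\log n)$ features recover the components to constant accuracy. The logarithm comes from a spectral norm approximation of $\mathbf K$.

This paper asks how much of that logarithm can be removed by changing only the law of the frequencies and their weights. Keeping the law independent of the data matters, for instance, in the federated version of the method [4], where several parties use a common feature map.

The logarithm has a simple cause. For equally spaced data, the eigenvalues of the feature Gram matrix behave like the loads of $n$ bins receiving $N$ balls, and independent balls balance all bins only when $N$ reaches order $n\log n$. We instead take many random shifts of one finite piece of a lattice. The resulting set is almost invariant under many translations, so that only $\exp((\log n)^{1/2+o(1)})$ bins are essentially different. The main work is to turn this picture into a statement about arbitrary data.

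We obtain the following results, with accuracy and confidence held constant.

1. In Theorem 2, we show that $O(n\sqrt{p\log n}\,\log\log n)$ data-independent frequencies approximate the Gaussian kernel matrix of any given $n$ points in $\mathbb R^p$, provided that $\|\mathbf K\|=O(1)$. No bound on the diameter of the data is needed.
2. In Corollary 1, we deduce the same bound for RF-TCA with a fixed number of components, under conditioning and eigen-gap assumptions. This improves the order $n\log n$ of [2, 4] whenever $p=o(\log n/(\log\log n)^2)$.
3. In Theorem 3, we show that no data-independent scheme with nonnegative weights and $n(\log n)^{1/4}/\log\log n$ frequencies achieves spectral error $1/2$ on all well-conditioned data sets, even for $p=1$.

In fixed dimension, the optimal power of $\log n$ for this spectral approximation therefore lies between $1/4$ and $1/2$.

**Notations.** Matrices are bold uppercase, $\|\cdot\|$ is the Euclidean or spectral norm, and $(\cdot)^*$ is the conjugate transpose. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\ell=\log n$, $e(\theta)=e^{2\pi i\theta}$ and $\mathbb T=\mathbb R/\mathbb Z$, and $\|\theta\|_{\mathbb T}$ is the distance to the nearest integer. A flat is an affine subspace. For $a:\mathbb F_q^d\to\mathbb C$, put $\check a(y)=\sum_h a(h)e(h\cdot y/q)$. Norms of functions of $y$ refer to the uniform probability measure.

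## 2 Related works and preliminaries

**Kernel methods and random features.** Matrix concentration gives the bounds in [2, 4], see [5]. Avron et al. [6] prove upper and lower bounds for independently sampled frequencies in the regularized setting. Orthogonal, quasi-Monte Carlo and other coupled frequencies are studied in [7, 8], and a lower bound for approximating individual kernel entries appears in [9]. We know of no earlier data-independent Fourier scheme of size $o(n\log n)$ for all well-conditioned data sets, and of no superlinear lower bound for all such schemes on the line.

**Fourier sampling.** Coupon collector obstructions to uniform sampling are classical, see [10]. If frequencies may depend on the data, then $O(n)$ suffice by spectral sparsification [11]. Kapralov [12] estimates Fourier coefficients on a known support from a number of samples linear in its size, at constant signal-to-noise ratio. That result uses an iterative decoder, whereas our weights are fixed in advance.

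**Kakeya sets and hashing.** Ordentlich, Regev and Weiss [13] applied finite field Kakeya bounds [14] to random lattices. Dhar and Dvir [15] used such bounds to balance all bins of a linear hash function, and our Lemma 6 adapts their argument to complex-valued functions. Bakshi et al. [16] used the arithmetic Kakeya sets of Green and Ruzsa [17] as bad inputs for linear hashing. We use those sets in one case of the lower bound, together with Raghavan's Freiman–Ruzsa theorem [18].

### 2.1 Transfer component analysis

Let $X$ consist of $n=n_S+n_T$ source and target points in $\mathbb R^p$. After rescaling the bandwidth, $\mathbf K_{xx'}=\exp(-\|x-x'\|^2/2)$. Let $\mathbf y$ equal $1/n_S$ on the source and $-1/n_T$ on the target, and let $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/n$. For $\gamma>0$, set

$$\mathbf A(\mathbf K)=\mathbf H\Big(\mathbf K-\frac{\mathbf K\mathbf y\mathbf y^{\mathsf T}\mathbf K}{\gamma+\mathbf y^{\mathsf T}\mathbf K\mathbf y}\Big)\mathbf H .$$

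This is $\gamma$ times the matrix of regularized TCA in [2]. Its top $m$ unit eigenvectors form the matrix $\mathbf U\in\mathbb R^{n\times m}$ of centered transfer components. RF-TCA computes the corresponding matrix $\hat{\mathbf U}$ for $\mathbf A(\hat{\mathbf K})$, where $\hat{\mathbf K}$ is the feature Gram matrix. We use the assumptions of [2] in the following form.

**Assumption 1.** $c_{\mathbf K}\mathbf I\preceq\mathbf K\preceq C_{\mathbf K}\mathbf I$, with constants $0<c_{\mathbf K}\le1\le C_{\mathbf K}$.

**Assumption 2.** Consecutive eigenvalues among the largest $m+1$ of $\mathbf A(\mathbf K)$ differ by at least a constant $\Delta_{\mathbf K}>0$.

### 2.2 Random features maps

**Definition 1.** An *oblivious Fourier scheme of size $N$* is a distribution, independent of the data, over frequencies $\omega_1,\dots,\omega_N\in\mathbb R^p$ and weights $w_1,\dots,w_N\ge0$. Arbitrary dependence among them is allowed. Its features are $\sqrt{w_r}\cos(\omega_r^{\mathsf T}x)$ and $\sqrt{w_r}\sin(\omega_r^{\mathsf T}x)$, so that

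$$\hat{\mathbf K}_{xx'}=\sum_r w_r\cos\big(\omega_r^{\mathsf T}(x-x')\big).$$

**Theorem 1** (Independent frequencies, [5, Section 6.5], as stated in [2])**.** *For independent $\omega_r\sim\mathcal N(0,\mathbf I_p)$ and $w_r=1/N$,*

$$\mathbb E\|\hat{\mathbf K}-\mathbf K\|\le C\Big(\sqrt{\|\mathbf K\|\,n\ell/N}+n\ell/N\Big).$$

## 3 A correlated random features scheme

**Theorem 2** (Upper bound)**.** *Let $C_{\mathbf K}\ge1$, $\varepsilon,\delta\in(0,1)$, $p\ge1$ and $n\ge n_0(C_{\mathbf K},\varepsilon,\delta)$. There is an oblivious Fourier scheme of size*

$$N\le C\Big(\frac{C_{\mathbf K}}{\varepsilon\delta}\Big)^{10}n\sqrt{p\log n}\,\log\log n$$

*such that every set of $n$ points in $\mathbb R^p$ with $\|\mathbf K\|\le C_{\mathbf K}$ satisfies $\Pr(\|\hat{\mathbf K}-\mathbf K\|\le\varepsilon)\ge1-\delta$.*

**Corollary 1** (Guarantee for RF-TCA)**.** *Fix $m,c_{\mathbf K},C_{\mathbf K},\Delta_{\mathbf K}$ and $\varepsilon,\delta\in(0,1)$. For large $n$, there is an oblivious Fourier scheme of size $O(n\sqrt{p\log n}\,\log\log n)$ with the following property. For all data and $\gamma>0$ satisfying Assumptions 1 and 2, one has $\|\hat{\mathbf U}-\mathbf U\|_F\le\varepsilon$, up to the signs of the columns, with probability at least $1-\delta$.*

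*Proof of Corollary 1.* Put $\beta=\varepsilon\Delta_{\mathbf K}/(3C_{\mathbf K}\sqrt m)<1$ and apply Theorem 2 with accuracy $\beta c_{\mathbf K}$. Then $(1-\beta)\mathbf K\preceq\hat{\mathbf K}\preceq(1+\beta)\mathbf K$. The identity

$$v^{\mathsf T}\mathbf A(\mathbf K)v=\min_{\tau\in\mathbb R}\big\{(\mathbf Hv-\tau\mathbf y)^{\mathsf T}\mathbf K(\mathbf Hv-\tau\mathbf y)+\gamma\tau^2\big\}$$

transfers these inequalities to $\mathbf A$, so $\|\mathbf A(\hat{\mathbf K})-\mathbf A(\mathbf K)\|\le\beta C_{\mathbf K}$. By the Davis–Kahan theorem [19], each column has error at most $2^{3/2}\beta C_{\mathbf K}/\Delta_{\mathbf K}\le\varepsilon/\sqrt m$. □

**Parameters.** For a small absolute constant $c_0$ and a large absolute constant $C_1$, set

$$\kappa=\frac{c_0\varepsilon\delta}{C_{\mathbf K}},\qquad d=\lceil\sqrt{p\ell}\,\rceil,\qquad t=d\log\ell,\qquad L_0=\exp(C_1\kappa^{-4}t).$$

If $L_0>n^{1/10}$, then Theorem 1 with $N=\lceil\kappa^{-6}n\ell\rceil$ and Markov's inequality already prove Theorem 2. We therefore assume $L_0\le n^{1/10}$, which implies $p\le d\le\ell$.

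Choose a prime $q\in[\ell^4n^{3/d},2\ell^4n^{3/d}]$. For large $n$,

$$\log q\le4d,\qquad q^p\le e^{8t},\qquad q^d\le n^4 .$$

Let $k$ be the least integer with $L:=nq^{k-d}\ge L_0$, and put $\rho=q^{-k}$. Then $2\le k<d$, $L<qL_0\le n^{1/5}$, and $\rho q^d=n/L$.

We write $a\lessapprox b$ if $a\le e^{Ct}b$, with $C$ absolute and independent of $C_1$. This absorbs bounded powers of $\ell^d$ and $q^p$, and, for large $n$, of $C_{\mathbf K}$ and $1/\kappa$. We take $C_1$ so large that every such factor below is at most $L^{1/100}$.

Let $Q=\{h\in\mathbb Z^d:\|h\|_\infty<q/4\}$, viewed also as a subset of $\mathbb F_q^d$. Let $\phi(h)$ equal $1$ for $\|h\|_\infty\le(1-2/d)q/4$, equal $0$ for $\|h\|_\infty\ge(1-1/d)q/4$, and be linear in $\|h\|_\infty$ in between. Then $\phi$ is $(4d/q)$-Lipschitz for $\|\cdot\|_\infty$, and $\sum_h\phi(h)\ge c|Q|$. Finally, set

$$s=\Big\lceil\frac{\kappa^{-6}n\log L}{\rho\sum_h\phi(h)}\Big\rceil\lessapprox L,\qquad \lambda=\frac{s\rho}{n}\sum_h\phi(h)\in[\kappa^{-6}\log L,\ 2\kappa^{-6}\log L].$$

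> **Algorithm 1: Fourier features on shifted lattices**
>
> **Input:** $n,p,C_{\mathbf K},\varepsilon,\delta$. All draws below are independent.
>
> 1. Draw $\mathbf G\in\mathbb R^{p\times d}$ with i.i.d. $\mathcal N(0,(q\ell^3)^{-2})$ entries.
> 2. Draw a uniformly random linear surjection $\Phi:\mathbb F_q^d\to\mathbb F_q^k$.
> 3. For $j\in[s]$, draw $z_j\sim\mathcal N(0,\mathbf I_p)$ and a uniform $b_j\in\mathbb F_q^k$.
> 4. Form $\mathcal V=\{(j,h)\in[s]\times Q:\Phi h=b_j\}$.
>
> **Output:** the frequencies $z_j+\mathbf Gh$ with weights $\phi(h)/(\lambda n)$, for $(j,h)\in\mathcal V$.

We call $\{j\}\times Q$ the $j$th *layer*. Suppose a subset of $[s]\times Q$ meets $a$ layers, and its within-layer differences span a space of dimension $r$ over $\mathbb F_q$. Then

$$\Pr(\text{the subset lies in }\mathcal V)\le\rho^{a+r}.\tag{1}$$

In particular, $|\mathcal V|$ has mean $s\rho|Q|\le C\lambda n$ and variance at most $s^2\rho|Q|$. It exceeds twice its mean with probability $o(1)$, and on that event we output no frequencies. This gives the size bound in Theorem 2. It remains to analyze the untruncated output.

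## 4 A few facts about the scheme

Fix data with $\|\mathbf K\|\le C_{\mathbf K}$. Define unit vectors $\chi(\omega)=n^{-1/2}(e^{i\omega^{\mathsf T}x})_{x\in X}$ and $\chi_{j,h}=\chi(z_j+\mathbf Gh)$. Represent $\mathbb F_q^d$ by the integer vectors with $\|h\|_\infty<q/2$, and put

$$a_\xi(h)=\frac1n\sum_{x\in X}e^{i(\xi+\mathbf Gh)^{\mathsf T}x},\qquad\text{so that}\qquad \chi_{j,h}^*\chi_{j',h'}=a_{z_{j'}-z_j}(h'-h).$$

Let $\eta=\ell^{-4}$. Call $(\xi,b)$ *exceptional* if the function $a=a_\xi\,1\{|a_\xi|<\eta,\ \Phi h=b\}$ has $\|\check a\|_\infty>2\eta$. The next three statements are proved in Appendix B.

**Lemma 1** (The lattice)**.** *There is an event $\mathcal E$, depending on $(\mathbf G,\Phi)$ and of probability $1-o(1)$, on which the following hold.*

*(i) For all $h\in Q$, $\|\mathbf Gh\|\le1/\ell$. For all $\xi$, $\rho\|\check a_\xi\|_\infty\lessapprox1/L$ and $\rho\sum_h|a_\xi(h)|^2\lessapprox1/L$.*

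*(ii) For all $\xi,b$, the Gram matrix of $\{\chi(\xi+\mathbf Gh):h\in Q,\ \Phi h=b\}$ has norm at most $2$.*

*(iii) For uniform $b$, $\int_{\|\xi\|\le2\ell}\Pr_b((\xi,b)\text{ is exceptional})\,d\xi\le L^{-5/4}$.*

Make $[s]\times Q$ a graph, with loops, by joining $v,v'$ when $|\chi_v^*\chi_{v'}|\ge\eta$. Split the Gram matrix of $(\chi_v)_{v\in\mathcal V}$ into blocks according to layers. The *weak part* of a block keeps only its entries of modulus less than $\eta$. A block is *irregular* if it is diagonal or its weak part has norm greater than $2\eta$. Put

$$\mathcal V_+=\{(j,h)\in\mathcal V:\phi(h)>0\},\qquad R=2\lceil2\kappa^{-4}\log(\ell^5q)\rceil .$$

**Lemma 2** (The shifts)**.** *Consider the following properties.*

*(a) $\|\sum_{v\in\mathcal V}\chi_v\chi_v^*\|\le\ell^2$ and $\rho\|\sum_{v\in[s]\times Q}\chi_v\chi_v^*\|\le\ell^2$.*

*(b) Each block row contains at most five irregular blocks.*

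*(c) In the graph induced on $\mathcal V_+$, each ball of radius $R$ contains at most $q$ vertices of each layer.*

*The probability that $\mathcal E$ holds but (a) fails is at most $2n2^{-\ell^2/2}$. The probability that $\mathcal E$ holds but one of (a)–(c) fails is $O(L^{-1/10})$.*

Let $\mathbf Z$ have columns $\sqrt{\phi(h)}\,\chi_{j,h}$ for $(j,h)\in\mathcal V_+$, and let $\mathbf Z_j$ consist of the columns from layer $j$. With independent uniform signs $\epsilon_j$, set

$$\mathbf S=\sum_j\mathbf Z_j\mathbf Z_j^*,\qquad \mathbf B=\sum_j\epsilon_j\mathbf Z_j\mathbf Z_j^*,\qquad \Lambda=\max(\|\mathbf S\|,\lambda).$$

**Proposition 1.** *For large $n$, if $\mathcal E$ and (a)–(c) hold, then $\mathbb E_\epsilon\|\mathbf B\|\le C\kappa\Lambda$.*

The usual matrix Khintchine bound is $C\sqrt{\Lambda\log n}$. The proposition effectively replaces $\log n$ by $\log L$. We conclude with Rudelson's symmetrization argument [20].

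*Proof of Theorem 2.* We have $\hat{\mathbf K}=\operatorname{Re}\mathbf S/\lambda$. Let $\varphi$ be the standard Gaussian density and define

$$\mathbf K(v)=n\int\chi(z)\chi(z)^*\varphi(z-v)\,dz .$$

Each $\mathbf K(v)$ is unitarily conjugate to $\mathbf K(0)=\mathbf K$. For a unit vector $u$,

$$|\partial_u\varphi(z)|\le\cosh(u^{\mathsf T}z)\varphi(z)\le\varphi(z-u)+\varphi(z+u),$$

so $v\mapsto\mathbf K(v)$ is $2C_{\mathbf K}$-Lipschitz. Put $\bar{\mathbf S}=\mathbb E[\mathbf S\mid\mathbf G,\Phi]$. Then $\bar{\mathbf S}/\lambda$ is a convex combination of the matrices $\mathbf K(\mathbf Gh)$, $h\in Q$. On $\mathcal E$, therefore,

$$\|\bar{\mathbf S}\|\le\lambda C_{\mathbf K},\qquad\|\bar{\mathbf S}/\lambda-\mathbf K\|\le2C_{\mathbf K}/\ell\le\varepsilon/2 .$$

Let $Y=\mathbb E[1_{\mathcal E}\|\mathbf S-\bar{\mathbf S}\|]$. Given $(\mathbf G,\Phi)$, the layers are independent, so symmetrization gives $Y\le2\mathbb E[1_{\mathcal E}\|\mathbf B\|]$. On $\mathcal E$ we always have $\|\mathbf B\|\le2s$, and under (a) we have $\|\mathbf B\|\le\ell^2$. By Lemma 2, failures of (a)–(c) contribute $o(1)$. Proposition 1 now gives

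$$Y\le C\kappa(Y+\lambda C_{\mathbf K})+o(1).$$

For small $c_0$, it follows that $Y\le\lambda\varepsilon\delta/4$. By Markov's inequality, $\|\mathbf S/\lambda-\mathbf K\|\le\varepsilon$ except with probability $\delta/2+o(1)$. Taking entrywise real parts does not increase the norm. □

## 5 A lower bound for all oblivious schemes

**Theorem 3** (Lower bound)**.** *Let $p\ge1$. For every oblivious Fourier scheme of size $N\le n(\log n)^{1/4}/\log\log n$, there are $n$ collinear points with $\|\mathbf K-\mathbf I\|\le1/4$ such that*

$$\Pr(\|\hat{\mathbf K}-\mathbf K\|\le1/2)=o(1)$$

*as $n\to\infty$, uniformly over schemes and dimensions.*

The data will contain two parts. One defeats frequency sets with few additive relations, and the other defeats those with many. The parameters in this section are unrelated to those of Section 3.

*Proof of Theorem 3.* Put $\lambda=\ell^{1/4}/\log\ell$. On a fixed line, $\hat{\mathbf K}_{xx'}=\int e(\omega(x-x'))\,d\mu(\omega)$, where $\mu$ is a nonnegative measure on $\mathbb R$ with at most $2\lambda n$ atoms.

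We use one test throughout. Suppose that a set $\Omega'$ of atoms, a set $X'$ of data, and phases $\alpha_\omega,\beta_x$ satisfy $\|\omega x-\alpha_\omega-\beta_x\|_{\mathbb T}\le1/6$ on $\Omega'\times X'$. Testing against the vector $(e(\beta_x))_{x\in X'}$ gives

$$\|\hat{\mathbf K}\|\ge\mu(\Omega')\,|X'|/4.\tag{2}$$

**The data.** Let $k=\lceil200\lambda\rceil$ and $M=6^kn$, and draw independent uniform $\tau_1,\dots,\tau_k\in\mathbb T$. By pigeonhole, there are $J\subset\{1,\dots,M\}$ of size $\lfloor n/2\rfloor$ and phases $\alpha_i$ with $\|j\tau_i-\alpha_i\|_{\mathbb T}\le1/12$ for all $j\in J$ and $i\le k$.

Take the set $Y$ of Lemma 4(iii) with $|Y|=\lfloor\sqrt{n/2}\rfloor$, and let $r_0\ge\exp(c\ell/\log\ell)$ be its progression length. Extend

$$(J\times\{0\}^2)\ \cup\ (\{0\}\times Y^2)$$

by a fixed rule to an $n$-element set $X_0\subset\mathbb Z^3$. The data are $X=\{a\cdot v:a\in X_0\}$, where $v\sim\mathcal N(0,T^2\mathbf I_3)$. As $T\to\infty$, $\mathbf K\to\mathbf I$ in probability.

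Fix $\mu$. Its atoms generate a free abelian group $\mathcal G$ of finite rank. As $T\to\infty$, the three maps $\omega\mapsto\omega v_i\bmod1$ converge in law to independent Haar-distributed homomorphisms $\mathcal G\to\mathbb T$, because all nontrivial Fourier coefficients of their joint law tend to zero. We keep the notation $\omega v_i$ for these limits. We claim that, in the limit,

$$\mu(\mathbb R)\ge1/2\quad\Longrightarrow\quad\Pr(\|\hat{\mathbf K}\|>2)=1-o(1),\tag{3}$$

uniformly in $\mu$.

The claim proves the theorem. If $\mu(\mathbb R)<1/2$, the diagonal already has error greater than $1/2$. The event in (3) is open, so the portmanteau theorem and Fatou's lemma allow us to average over the scheme and then choose a finite $T$. A final averaging fixes the data.

To prove (3), we may assume that every atom has mass at most $2/n$, since a heavier atom gives $\|\hat{\mathbf K}\|>2$. Let $\Omega$ be the set of atoms of mass at least $1/(8\lambda n)$. Then $\mu(\Omega)\ge1/4$, and so $n/8\le|\Omega|\le2\lambda n$. Let $E$ count the solutions of $\omega_1+\omega_2=\omega_3+\omega_4$ in $\Omega$, and let $C_2$ be a large absolute constant.

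**Case 1: $E\le e^{-C_2\lambda^2}|\Omega|^3$.** On $\mathbb T$, define

$$f(y)=\frac{6M}{|\Omega|}\sum_{\omega\in\Omega}1\Big\{\|\omega v_1-y\|_{\mathbb T}\le\frac1{12M}\Big\},\qquad g(y)=\int f(y'+y)f(y')\,dy'.$$

Both have integral one, and $0\le g\le g(0)$. For $Z=\int\prod_{i\le k}f(y+\tau_i)\,dy$, we have $\mathbb E_\tau Z=1$ and $\mathbb E_\tau Z^2=\int g^k$.

The Fourier coefficient $\hat f(j)$ is the product of $|\Omega|^{-1}\sum_\omega e(-j\omega v_1)$ and the coefficient of a normalized interval. For $j\ne0$, the first factor has second absolute moment $1/|\Omega|$ and fourth absolute moment $E/|\Omega|^4$. The interval coefficients are bounded by one and have square sum $6M$. Hence

$$\mathbb E\,g(0)\le1+\frac{6M}{|\Omega|}\le49\cdot6^k,\qquad \mathbb E\!\int(g-1)^2\le\frac{6ME}{|\Omega|^4}\le48\cdot6^ke^{-C_2\lambda^2}.$$

With probability $1-o(1)$, therefore, $g(0)\le7^k$ and $\int(g-1)^2\le7^ke^{-C_2\lambda^2}$. Taylor's formula then gives

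$$\int g^k\le1+k^27^{k^2}\int(g-1)^2=1+o(1)$$

when $C_2$ is large. By Chebyshev's inequality, $Z>0$ with probability $1-o(1)$.

Thus there are $y$ and $\omega_1,\dots,\omega_k\in\Omega$ with $\|\omega_iv_1-y-\tau_i\|_{\mathbb T}\le1/(12M)$. With probability $1-o(1)$ the $\tau_i$ are $1/M$-separated, so these atoms are distinct. For $j\in J$ we get $\|\omega_ijv_1-\alpha_i-jy\|_{\mathbb T}\le1/6$. By (2), $\|\hat{\mathbf K}\|\ge k/(96\lambda)>2$.

**Case 2: $E>e^{-C_2\lambda^2}|\Omega|^3$.** Put $D=C\lambda^2\log\lambda$, with $C$ large. By Lemma 4(i) and (ii), some $\Omega'\subset\Omega$ of size at least $ne^{-D}$ lies in a translate of a convex progression $P$ of dimension at most $D$ and size at most $ne^D$.

Let $\mathcal K$ be the convex body defining $P$. Choose a maximal set of lattice points of $j\mathcal K$ whose pairwise differences lie outside $\mathcal K$. By volume it has at most $(2j+1)^D$ elements, and by maximality every lattice point of $j\mathcal K$ differs from one of them by a lattice point of $\mathcal K$. Hence the $j$-fold sumset of $\Omega'$ has at most $(2j+1)^Dne^D$ elements.

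We pass from sumset growth to large Fourier coefficients by a standard high-moment argument, compare [18, Section 4]. For a Haar homomorphism $u$, let $\nu(u)=|\Omega'|^{-1}\sum_{\omega\in\Omega'}e(\omega u)$. Orthogonality and Cauchy–Schwarz give

$$\mathbb E|\nu|^2\le e^D/n,\qquad\mathbb E|\nu|^{2j}\ge(2j+1)^{-D}e^{-D}/n .$$

Take $r=\lceil e^{2D}\rceil$ and $j=r^4$, and call $u$ *resonant* if $|\nu(u)|\ge1-r^{-3}$. Then

$$\Pr(u\text{ is resonant})\ge\mathbb E|\nu|^{2j}-e^{-r}\,\mathbb E|\nu|^2\ge e^{-CD^2}/n .$$

Since $D^2=O(\ell/(\log\ell)^2)$, we have $r\le r_0$ and $r_0e^{-CD^2}\to\infty$.

The set $Y^2$ contains an $r$-term progression with every difference $(a,b)$ such that $1\le a,b<|Y|r_0$. For large $n$, at least $nr_0$ of these pairs are coprime. Distinct coprime pairs are linearly independent, so the homomorphisms $av_2+bv_3$ are Haar distributed and pairwise independent. By Chebyshev's inequality, one of them, say $u$, is resonant with probability $1-o(1)$.

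Write $\nu(u)=|\nu(u)|e(y)$. Since $1-\cos2\pi\theta\ge8\|\theta\|_{\mathbb T}^2$, at least half of the atoms in $\Omega'$ satisfy $\|\omega u-y\|_{\mathbb T}\le1/(6r)$. Apply (2) to these atoms and the progression $x_0+iu$, $0\le i<r$, with phases $\omega x_0$ and $iy$. This gives $\|\hat{\mathbf K}\|\ge re^{-D}/(64\lambda)>2$, which proves (3). □

**Remark 1** (Independent frequencies)**.** For the scheme of Theorem 1, take $X=\{v,2v,\dots,nv\}$ and let $v\to\infty$. Then $\mathbf K\to\mathbf I$, and the phases $\omega_rv$ become independent and uniform. If $N=o(n\log n)$, the fullest of $3n$ equal arcs holds an unbounded multiple of $N/n$ phases with probability $1-o(1)$, by the classical occupancy bounds. By (2), $\|\hat{\mathbf K}\|\to\infty$ in probability. Thus Theorem 2 cannot be obtained by a sharper analysis of the original features.

Three limitations remain. The exponents $1/4$ and $1/2$ do not match. Theorem 3 concerns the kernel approximation on which the RF-TCA guarantee rests, and is not a lower bound for the eigenvectors alone. Finally, the improvement is asymptotic, and we make no claim about practical running times.

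## References

[1] S. J. Pan, I. W. Tsang, J. T. Kwok, Q. Yang. Domain adaptation via transfer component analysis. *IEEE Trans. Neural Networks*, 2011.

[2] Z. Feng, Y. Wang, J. Li, R. C. Qiu, Z. Liao. Revisiting and accelerating transfer component analysis. Preprint.

[3] A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[4] Z. Feng et al. Robust and communication-efficient federated domain adaptation via random features. arXiv:2311.04686.

[5] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[6] H. Avron et al. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. arXiv:1804.09893.

[7] F. Liu, X. Huang, Y. Chen, J. A. K. Suykens. Random features for kernel approximation: a survey on algorithms, theory, and beyond. arXiv:2004.11154.

[8] I. Reid et al. Variance-reducing couplings for random features. arXiv:2405.16541.

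[9] S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.

[10] A. S. Bandeira, M. E. Lewis, D. G. Mixon. Discrete uncertainty principles and sparse signal processing. arXiv:1504.01014.

[11] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[12] M. Kapralov. Sample efficient estimation and recovery in sparse FFT via isolation on average. *FOCS*, 2017.

[13] O. Ordentlich, O. Regev, B. Weiss. New bounds on the density of lattice coverings. *J. Amer. Math. Soc.*, 2022.

[14] Z. Dvir. On the size of Kakeya sets in finite fields. *J. Amer. Math. Soc.*, 2009.

[15] M. Dhar, Z. Dvir. Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. *TheoretiCS*, 2024.

[16] A. Bakshi, A. Conway, H. Komlós, W. Kuszmaul, A. Westover. Lower bounds for linear hashing via arithmetic Kakeya. arXiv:2608.24866.

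[17] B. Green, I. Z. Ruzsa. On the arithmetic Kakeya conjecture of Katz and Tao. *Period. Math. Hungar.*, 2019.

[18] R. Raghavan. Improved bounds for the Freiman–Ruzsa theorem. arXiv:2512.11217.

[19] Y. Yu, T. Wang, R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

[20] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[21] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[22] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[23] J. Ellenberg, R. Oberlin, T. Tao. The Kakeya set and maximal conjectures for algebraic varieties over finite fields. *Mathematika*, 2010.

[24] J. Bourgain. Random points in isotropic convex sets. In *Convex Geometric Analysis*, 1999.

[25] B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

## A Useful lemmas

**Lemma 3** (Probabilistic tools, [5, Chapters 4–5] and [21, Chapter 4])**.**

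*(i) For Hermitian matrices $\mathbf M_j$ of order $D$, $\mathbb E\|\sum_j\epsilon_j\mathbf M_j\|\le(2\|\sum_j\mathbf M_j^2\|\log2D)^{1/2}$.*

*(ii) If $\mathbf M$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $2$, then $\Pr(\|\mathbf M\|\ge x)\le n2^{-x/2}$ for $x\ge6\|\mathbb E\mathbf M\|$.*

*(iii) Let $\mathcal C\subset\mathbb R^s$ be bounded and $Y=\sup_{a\in\mathcal C}|\sum_j\epsilon_ja_j|$. If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then $\mathbb E\sup_{a\in\mathcal C}|\sum_j\epsilon_j\psi(a_j)|\le2\,\mathbb EY$.*

*(iv) If also $\|a\|\le\sigma$ on $\mathcal C$, then $\Pr(Y\ge\mathbb EY+x)\le Ce^{-cx^2/\sigma^2}$ for $x\ge0$.*

A *convex progression of dimension $D$* in $\mathbb R$ is the image, under a homomorphism $\mathbb Z^D\to\mathbb R$, of the lattice points in an origin-symmetric convex body.

**Lemma 4** (Additive tools)**.** *Let $A\subset\mathbb R$ be finite and $\theta\ge1$.*

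*(i) (Balog–Szemerédi–Gowers [22].) If $A$ has at least $|A|^3/\theta$ additive quadruples, then some $A'\subset A$ has $|A'|\ge(2\theta)^{-C}|A|$ and $|A'+A'|\le(2\theta)^C|A'|$.*

*(ii) ([18, Theorem 1.4].) If $|A+A|\le\theta|A|$, then $A$ is covered by at most $e^D$ translates of a convex progression of dimension at most $D$ and size at most $e^D|A|$, where $D=C\log(3\theta)\log\log(3\theta)$.*

*(iii) ([16, Theorem 2.4], after [17].) For every large $m$, there are $Y\subset\mathbb Z$ of size $m$ and an integer $r_0\ge\exp(c\log m/\log\log m)$ such that $Y$ contains an $r_0$-term progression with each positive integer difference less than $mr_0$.*

The next lemma is the polynomial argument of [14], combined with the random rotation device used in [23].

**Lemma 5** (Kakeya)**.** *Let $q$ be an odd prime and $S\subset\mathbb F_q^D$. Suppose that, for a fraction $\beta$ of all directions, some line in that direction has more than $q/2$ points in $S$. Then $\beta\le(4D)^D|S|/q^D$.*

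*Proof.* Assume $\beta>0$. By averaging, some union $S'$ of $\lceil1/\beta\rceil$ invertible linear images of $S$ has such lines in more than half of all directions. A nonzero polynomial of degree at most $(q-1)/2$ vanishing on $S'$ would vanish identically on these lines. Its top homogeneous part would then vanish on more than half of $\mathbb F_q^D$, contrary to the Schwartz–Zippel lemma. Therefore

$$2|S|/\beta\ge|S'|\ge\binom{(q-1)/2+D}{D}\ge(q/2D)^D.\qquad\square$$

From here on, the parameters are those of Section 3.

**Lemma 6** (Averages over all parallel flats)**.** *Let $F:\mathbb F_q^d\to\mathbb C$ and $\theta>0$ satisfy $\rho\|F\|_\infty\le\theta/(16q)$. Let $U$ be a uniform $k$-dimensional subspace and $\Pi'$ a uniform $(k-1)$-flat. Then*

$$\Pr\Big(\max_y|\operatorname{avg}_{y+U}F|>\theta\Big)\lessapprox\Pr\big(|\operatorname{avg}_{\Pi'}F|>\theta/2\big)+\theta^{-4}\big(\rho^2\|F\|_2^4+\rho^3\|F\|_4^4\big).$$

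*Proof.* For a uniform $(k-1)$-flat inside a larger flat $\Pi$, the inclusions of two distinct points are negatively correlated. The average of any $g$ over it therefore has mean $\operatorname{avg}_\Pi g$ and

$$\text{variance at most }\ q\rho\,\operatorname{avg}_\Pi|g|^2.\tag{4}$$

Put $\Theta=\theta^2/(16q\rho)$. Call a $k$-flat *bad* if $\operatorname{avg}|F|^2>\Theta$ or $|\operatorname{avg}F|>\theta$ on it. Call a $(k-1)$-flat *marked* if $\operatorname{avg}|F|^2>\Theta/2$ or $|\operatorname{avg}F|>\theta/2$ on it.

At least $3/4$ of the hyperplanes of a bad flat $\Pi$ are marked. Indeed, if $\operatorname{avg}_\Pi|F|^2>\Theta$, then (4) for $|F|^2$ and Chebyshev's inequality bound the unmarked fraction by $4q\rho\|F\|_\infty^2/\Theta\le1/4$. Otherwise, (4) for $F$ bounds it by $4q\rho\Theta/\theta^2=1/4$.

Choose a uniform linear hyperplane $U'\subset U$. If $U$ has a bad translate, then with probability at least $1/2$, more than half of the $q$ cosets of $U'$ in that translate are marked. Given $U'$, the direction $U/U'$ is uniform in $\mathbb F_q^d/U'$. Lemma 5 in this quotient gives

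$$\Pr(U\text{ has a bad translate})\le2(4d)^d\Pr(\Pi'\text{ is marked}).$$

Finally, (4) in the whole space gives $\Pr(\operatorname{avg}_{\Pi'}|F|^2>\Theta/2)\le4\Theta^{-2}(\|F\|_2^4+q\rho\|F\|_4^4)$. □

## B Proofs

### B.1 Proof of Lemma 1

**Part (i).** The quantity $\max_{h\in Q}\|\mathbf Gh\|$ is at most $q$ times the sum of the column norms of $\mathbf G$. Its mean is thus at most $d\sqrt p/\ell^3\le\ell^{-3/2}$, and the first assertion holds with probability $1-o(1)$.

Put $\theta_x=\mathbf G^{\mathsf T}x/2\pi\in\mathbb T^d$, and partition $\mathbb T^d$ into grid cells of side $1/q$. If $\|x-x'\|\ge q\ell^3$, the coordinates of $\theta_x-\theta_{x'}$ are independent with bounded densities. The probability that any such pair shares a cell is at most $n^2(C/q)^d=o(1)$. Assume that none does.

A ball of radius $1/2$ contains at most $2C_{\mathbf K}$ data points, because their kernel entries all exceed $1/2$. By a covering argument, each cell then receives at most $2C_{\mathbf K}(5q\ell^3)^p\lessapprox1$ points.

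A one-dimensional Dirichlet kernel with at most $q$ terms is bounded by $\min(q,1/(2\|\theta\|_{\mathbb T}))$. Hence, for $0\le r<q/2$, the kernel $\mathcal D_r(\theta)=\sum_{\|h\|_\infty\le r}e(h\cdot\theta)$ satisfies

$$\sum_{\text{cells}}\ \sup_{\text{cell}}|\mathcal D_r|\le(Cq\log q)^d\lessapprox q^d.\tag{5}$$

Now $\check a_\xi(y)=n^{-1}\sum_xe^{i\xi^{\mathsf T}x}\mathcal D_{(q-1)/2}(\theta_x+y/q)$. It follows that $\|\check a_\xi\|_1\lessapprox1$ and $\|\check a_\xi\|_\infty\lessapprox q^d/n$. Parseval's identity gives $\sum_h|a_\xi(h)|^2\le\|\check a_\xi\|_1\|\check a_\xi\|_\infty$, which proves (i). Fix such a $\mathbf G$.

**Part (ii).** The subspace $U=(\ker\Phi)^\perp$ is uniform of dimension $k$. Averaging $\check a$ over cosets of $U$ amounts to restricting $a$ to $\ker\Phi$. Apply Lemma 6 with $\theta=1$ to the mean-zero function $F=\check a_0-1$. By (4) and (i), the resulting probability is $\lessapprox1/L$.

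Thus, with probability $1-o(1)$, the function $a=a_01_{\ker\Phi}$ has $\|\check a\|_\infty\le2$. Each Gram matrix in (ii) is a submatrix of the convolution matrix $(a(h'-h))_{h,h'\in\mathbb F_q^d}$, whose norm is $\|\check a\|_\infty$.

**Part (iii).** Fix $\xi$. For random $\Phi$ and $b$, the set $V=\{h:\Phi h=b\}$ is distributed as $h_0+U^\perp$, with $h_0$ uniform and independent of $U$. By (i), the number of $h$ with $|a_\xi(h)|>L^{-1/6}$ is $\lessapprox L^{-2/3}/\rho$. Two of them lie in $V$ with probability $\lessapprox L^{-4/3}$.

Put $a=a_\xi1\{|a_\xi|\le L^{-1/6}\}$ and $F=\check a$, and note that $L^{-1/6}<\eta$. If $V$ contains at most one of the removed points, then $(\xi,b)$ can be exceptional only if the transform of $a1_V$ exceeds $\eta$ in modulus somewhere. That modulus at $y$ equals $|\operatorname{avg}_{y+U}\tilde F|$, where $\tilde F(y)=F(y)e(-h_0\cdot y/q)$.

The removed coefficients have total modulus at most $L^{1/6}\sum|a_\xi|^2$. Therefore

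$$\rho\|F\|_\infty\lessapprox L^{-5/6},\qquad\rho\|F\|_2^2\lessapprox L^{-1},\qquad\rho^3\|F\|_4^4\lessapprox L^{-8/3},\qquad\rho\sum_h|a(h)|^4\lessapprox L^{-4/3}.\tag{6}$$

We apply Lemma 6 to $\tilde F$ with $\theta=\eta$ and average over $h_0$. To bound the first term, let $V'$ be a uniform flat of codimension $k-1$. Then

$$\mathbb E|\operatorname{avg}_{\Pi'}\tilde F|^4=\sum_{h_1+h_2=h_3+h_4}a(h_1)a(h_2)\overline{a(h_3)a(h_4)}\ \Pr(h_1,\dots,h_4\in V').$$

The probability depends only on the affine dimension $r\le2$ of the quadruple. Call it $\pi_r$, so that $\pi_2\le\pi_r\le(q\rho)^{r+1}$. Replacing every probability by $\pi_2$ gives exactly $\pi_2\|F\|_4^4$.

In a quadruple of dimension one, either $h_1-h_3=h_4-h_2\ne0$, or the same holds with $h_3$ and $h_4$ exchanged. In the first case, bound the modulus of the product by $(|a(h_1)a(h_3)|^2+|a(h_2)a(h_4)|^2)/2$. Either pair leaves at most $q$ choices for the other. The second case is symmetric. Consequently, by (6),

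$$\mathbb E|\operatorname{avg}_{\Pi'}\tilde F|^4\le(q\rho)^3\|F\|_4^4+2q(q\rho)^2\|F\|_2^4+q\rho\sum_h|a(h)|^4\lessapprox L^{-4/3}.$$

Markov's inequality and Lemma 6 give $\Pr_{\Phi,b}((\xi,b)\text{ is exceptional})\lessapprox L^{-4/3}$. The domain of integration in (iii) has volume at most $(4\ell)^p\lessapprox1$. One more application of Markov's inequality, over $\Phi$, proves (iii). □

### B.2 Proof of Lemma 2

**Part (a).** Condition on $(\mathbf G,\Phi)\in\mathcal E$. Both matrices are sums of independent positive semidefinite terms, one per layer. In the first sum, each term has norm at most $2$ by Lemma 1(ii). The terms of the second are their averages over $b_j$. The common mean has norm at most $s\rho|Q|C_{\mathbf K}/n\le CC_{\mathbf K}\lambda=o(\ell^2)$. Apply Lemma 3(ii).

Note that (a) gives every vertex at most $\ell^2/\eta^2=\ell^{10}$ neighbors in $\mathcal V$, and at most $\ell^{10}/\rho$ neighbors in all.

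**Part (b).** Keep the conditioning. Except with probability at most $1/n$, all $\|z_j\|\le\ell$. By the convolution bound used in Lemma 1(ii), an off-diagonal block $(j,j')$ is irregular only if $(z_{j'}-z_j,\,b_{j'}-b_j)$ is exceptional.

Fix $(z_j,b_j)$ with $\|z_j\|\le\ell$. For $j'\ne j$, the events that this pair is exceptional and $\|z_{j'}\|\le\ell$ are independent. The Gaussian density is at most one, so each has probability at most $L^{-5/4}$. Since $s\le L^{1.01}$, the probability of five such events in some row is at most $s(sL^{-5/4})^5\le L^{-1/10}$.

**Part (c).** Define the set of short lattice translations

$$\mathcal T=\{u\in\mathbb Z^d:\Phi u=0,\ \|u\|_\infty\le q/\ell^4\}.$$

Pigeonhole on the cube $\{0,\dots,\lfloor q/\ell^4\rfloor\}^d$ gives

$$|\mathcal T|\ge\rho(q/\ell^4)^d=n/(L\ell^{4d}).\tag{7}$$

For $u\in\mathcal T$, the map $(j,h)\mapsto(j,h+u)$ sends $\mathcal V_+$ into $\mathcal V$ and preserves edges.

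Now condition only on a $\mathbf G$ satisfying Lemma 1(i) and on $z_j$ satisfying the second bound of (a). This fixes the graph and leaves $\Phi$ and the $b_j$ random. By Lemma 1(i), a vertex has at most $\beta/\rho$ neighbors in any one layer, where $\beta\lessapprox1/L$.

Associate with $(j,h)$ the vector $(h,\mathbf e_j)\in\mathbb F_q^{d+s}$, where $\mathbf e_j$ is the $j$th basis vector. Consider walks of length $T=4R$.

- A step is *forced* if its endpoint lies in the span of the earlier vertices.
- A step is a *return* if it is not forced and ends in a layer already visited.
- A walk is *tame* if, before each step, at most $\ell^{10}$ neighbors of the current vertex lie in the span of the vertices visited so far.

The rank of a walk is its number of layers plus its number of returns. By (1), it lies in $\mathcal V$ with probability at most $\rho^{\mathrm{rank}}$.

Give forced steps weight $1$ and other steps weight $\rho$. For a tame walk, the possible next steps have total weight at most $2\ell^{10}$, and the possible returns have total weight at most $T\beta$. Hence the expected number of tame walks in $\mathcal V$ with at least two returns is at most

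$$s\rho|Q|\cdot T^2(T\beta)^2(2\ell^{10})^T.\tag{8}$$

Suppose that (a) holds and (c) fails. More than $q$ points of one layer include three that are not collinear over $\mathbb F_q$. Passing through the center of the ball and padding with loops, we find a walk of length $T$ in $\mathcal V_+$ that visits all three. This walk has at least two returns, and so does each of its $|\mathcal T|$ translates in $\mathcal V$.

All these translates are tame. Indeed, membership in $\mathcal V$ is a linear condition on $(h,\mathbf e_j)$, so every vertex in the span of such a walk belongs to $\mathcal V$, and the degree bound applies.

By Markov's inequality, the probability of this event is at most (8) divided by $|\mathcal T|$. We have $s\rho|Q|/|\mathcal T|\lessapprox L$ by (7), and $(2\ell^{10})^T\le\exp(C\kappa^{-4}t)\le L^{1/100}$ for large $C_1$. The quotient is therefore at most $L^{-1/2}$. □

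### B.3 Proof of Proposition 1

Only the signs are random in this proof. For $f\in\mathbb C^n$, define its *profile* by $c_j(f)=\|\mathbf Z_j^*f\|^2$. Then

$$f^*\mathbf Bf=\sum_j\epsilon_jc_j(f),\qquad\sum_jc_j(f)\le\Lambda\|f\|^2 .$$

In the spirit of [24], we treat small and large profile values separately. Small values are controlled by localizing in the data, and large values by localizing in the frequencies.

For a subspace $\mathcal U$, write $\|\mathbf B\|_{\mathcal U}=\sup\{|f^*\mathbf Bf|:f\in\mathcal U,\ \|f\|\le1\}$. Consider fixed subspaces $\mathcal U_a$ whose dimensions sum to at most $L^3$. Since $\|\mathbf Z_j\|^2\le2$, Lemma 3(i) applied to the direct sum of the compressions gives

$$\mathbb E\max_a\|\mathbf B\|_{\mathcal U_a}\le C\sqrt{\Lambda\log L}.\tag{9}$$

For $u\in\mathcal T$, let $\mathbf D_u=\operatorname{diag}(e^{i(\mathbf Gu)^{\mathsf T}x})$, so that $\mathbf D_u\chi_{j,h}=\chi_{j,h+u}$. Conjugating $\mathbf B$ by $\mathbf D_u$ replaces each weight $\phi(h)$ by $\phi(h-u)$. By (a) and the Lipschitz bound on $\phi$,

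$$\|\mathbf D_u\mathbf B\mathbf D_u^*-\mathbf B\|\le(4d/\ell^4)\,\ell^2\le1.\tag{10}$$

**Step 1: localization in the data.** For uniform $y\in\mathbb F_q^d$, define the diagonal matrix

$$\mathbf W_y=|\mathcal T|^{-1/2}\sum_{u\in\mathcal T}e(u\cdot y/q)\,\mathbf D_u,$$

with entries $W_y(x)$. Orthogonality and (10) give

$$\mathbb E_y\mathbf W_y^*\mathbf W_y=\mathbf I,\qquad\|\mathbb E_y\mathbf W_y^*\mathbf B\mathbf W_y-\mathbf B\|\le1 .$$

Lemma 1(ii), with $\xi=0$ and $b=0$, gives $\sum_x|W_y(x)|^2\le2n$. Also, $|\mathcal T|^{1/2}W_y(x)$ is the average of $\mathcal D_{q/\ell^4}(\theta_x+y'/q)$ over $y'\in y+(\ker\Phi)^\perp$. Thus (5) gives $\mathbb E_y|W_y(x)|\lessapprox|\mathcal T|^{-1/2}$.

Let $\mathcal U_y$ be the coordinate subspace on which $|W_y(x)|^2\ge|\mathcal T|/L$. By (7), its dimension is at most $2nL/|\mathcal T|\le L^3$. For every $x$, the omitted entries satisfy

$$\mathbb E_y\big[|W_y(x)|^2\,1\{|W_y(x)|^2<|\mathcal T|/L\}\big]\lessapprox L^{-1/2}.$$

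By Cauchy–Schwarz and $\|\mathbf B\|\le\ell^2$, deleting them changes $\mathbb E_y\mathbf W_y^*\mathbf B\mathbf W_y$ by $\lessapprox L^{-1/4}$ in norm. Therefore

$$\|\mathbf B\|\le2+\max_y\|\mathbf B\|_{\mathcal U_y}.\tag{11}$$

**Step 2: small profile values.** Write $x=\min(x,1/\ell)+\psi(x)$, where $\psi(x)=(x-1/\ell)_+$. Set

$$Y_y=\sup_{f\in\mathcal U_y,\ \|f\|\le1}\Big|\sum_j\epsilon_j\min(c_j(f),1/\ell)\Big| .$$

By Lemma 3(iii) and (9), $\mathbb EY_y\le C\sqrt{\Lambda\log L}$. The coefficient vectors have squared norm at most $\Lambda/\ell$. Lemma 3(iv) and a union bound over the $q^d\le n^4$ values of $y$ give

$$\mathbb E\max_yY_y\le C\sqrt{\Lambda\log L}+C\sqrt\Lambda.\tag{12}$$

**Step 3: localization in the frequencies.** For $v\in\mathcal V_+$, let $\mathcal B_v$ be the span of the vectors $\chi_{v'}$ over the radius-$R$ ball about $v$ in $\mathcal V_+$. Let $\mathcal C$ be the convex hull of the profiles of vectors of norm at most one in $\bigcup_v\mathcal B_v$. We claim that, for every $\|f\|\le1$, some $\tilde c\in\kappa^{-2}\mathcal C$ satisfies

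$$\sum_j|\psi(c_j(f))-\psi(\tilde c_j)|\le C\kappa\Lambda.\tag{13}$$

Put $\mathbf\Gamma=\mathbf Z^*\mathbf Z$, and recall that $\kappa^{-6}\le\Lambda\le\ell^2$. For $g\in\mathbb C^{\mathcal V_+}$, let $[g]\in\mathbb R^s$ list the norms of its layer blocks $g_j$. Call $x,x'\in\mathbb R^s$ *close* if

$$|x_j-x_j'|\le C/\ell+r_j\quad\text{for some }r\ge0\text{ with }\|r\|\le C\kappa\sqrt\Lambda .$$

We chain this relation a bounded number of times.

*Finding a sparse representative.* Let $g$ minimize

$$\|f-\mathbf Zg\|^2+\kappa^2\Lambda\|g\|^2+\frac2\ell\sum_j\|g_j\| .$$

Comparison with $g=0$ gives $\|g\|\le1/(\kappa\sqrt\Lambda)\le1$ and $\sum_j\|g_j\|\le\ell/2$. The optimality condition says that every block of $\mathbf Z^*f-\mathbf\Gamma g-\kappa^2\Lambda g$ has norm at most $1/\ell$. Hence $[\mathbf Z^*f]$ and $[\mathbf\Gamma g]$ are close.

Discard the blocks with $\|g_j\|<\ell^{-4}$. The discarded vector has norm at most $\ell^{-3/2}\le\kappa/\sqrt\Lambda$, and at most $\ell^5$ layers remain.

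*Cutting it into pieces.* We use ball growing [25]. Choose a remaining coordinate $v$ of largest modulus, and let $M(r)$ be the remaining squared mass within graph distance $r$ of $v$ in $\mathcal V_+$. By (c), $M(R)\le\ell^5q\,M(0)$. By the choice of $R$, some even $r\le R-2$ has $M(r+2)\le(1+\kappa^4)M(r)$. Remove the coordinates within distance $r$ as one piece, discard those at distances $r+1$ and $r+2$, and repeat until nothing remains.

This produces pieces $g^a$ whose supports lie in radius-$R$ balls and are at mutual distance at least three. The discarded vector has norm at most $\kappa^2\|g\|\le\kappa/\sqrt\Lambda$. Put $g'=\sum_ag^a$. Then $\|g-g'\|\le2\kappa/\sqrt\Lambda$, so $[\mathbf\Gamma g]$ and $[\mathbf\Gamma g']$ are close.

*Separating the pieces.* Define $\tilde c=\sum_ac(\mathbf Zg^a)$. Since $\sum_a\|\mathbf Zg^a\|^2\le\Lambda\|g\|^2\le\kappa^{-2}$, we have $\tilde c\in\kappa^{-2}\mathcal C$.

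Split $\mathbf\Gamma=\mathbf\Gamma_1+\mathbf\Gamma_2+\mathbf\Gamma_3$ according to the irregular blocks, the weak parts of the other blocks, and the rest. The weights $\sqrt\phi\le1$ do not increase any norm. We compare the two vectors

$$[\mathbf\Gamma g']\qquad\text{and}\qquad\sqrt{\tilde c}=\Big(\sum_a[\mathbf\Gamma g^a]^2\Big)^{1/2},$$

where operations are coordinatewise.

- Every block has norm at most $2$, so $\|\mathbf\Gamma_1\|\le10$ by (b) and symmetry. Removing $\mathbf\Gamma_1$ changes either vector by at most $10\le10\kappa\sqrt\Lambda$ in Euclidean norm.
- A block row of $\mathbf\Gamma_2$, restricted to $\ell^5$ layers, has norm at most $2\eta\ell^{5/2}\le1/\ell$. Removing $\mathbf\Gamma_2$ changes each coordinate of either vector by at most $1/\ell$.
- The matrix $\mathbf\Gamma_3$ is supported on edges. The vectors $\mathbf\Gamma_3g^a$ thus have disjoint supports, and the two expressions agree for $\mathbf\Gamma_3$.

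It follows that $x=\sqrt{c(f)}$ and $x'=\sqrt{\tilde c}$ are close. Put $\delta_j=|x_j-x_j'|$. Only indices with $\max(x_j,x_j')>\ell^{-1/2}$ contribute to (13). For these, $1/\ell\le\ell^{-1/2}(x_j+\delta_j)$, so $\delta_j\le2r_j+\kappa x_j$ for large $n$. Summing over them, $\sum\delta_j^2\le C\kappa^2\Lambda$, and hence $\sum(2x_j\delta_j+\delta_j^2)\le C\kappa\Lambda$. This proves (13).

By (13), Lemma 3(iii) and convexity,

$$\mathbb E\sup_{\|f\|\le1}\Big|\sum_j\epsilon_j\psi(c_j(f))\Big|\le C\kappa\Lambda+2\kappa^{-2}\,\mathbb E\max_v\|\mathbf B\|_{\mathcal B_v}.\tag{14}$$

**Step 4: there are few different balls.** Partition $Q$ into at most $\ell^{4d}$ cubes of side at most $q/\ell^4$. For each layer and cube meeting $\mathcal V_+$, choose one representative $v^\circ\in\mathcal V_+$ in it. There are at most $s\ell^{4d}\lessapprox L$ representatives. Let $\mathcal B'_{v^\circ}$ be the span of the vectors $\chi_{v'}$ over the radius-$R$ ball about $v^\circ$ in the larger graph $\mathcal V$. Its dimension is at most $\ell^{10R}\le L$.

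Every $v\in\mathcal V_+$ is carried to its representative by some $u\in\mathcal T$, and then $\mathbf D_u\mathcal B_v\subset\mathcal B'_{v^\circ}$. By (10) and (9),

$$\mathbb E\max_v\|\mathbf B\|_{\mathcal B_v}\le1+\mathbb E\max_{v^\circ}\|\mathbf B\|_{\mathcal B'_{v^\circ}}\le C\sqrt{\Lambda\log L}.$$

Combining this with (11), (12) and (14), we obtain

$$\mathbb E\|\mathbf B\|\le C\kappa\Lambda+C\kappa^{-2}\sqrt{\Lambda\log L}\le C\kappa\Lambda,$$

where the last step uses $\log L\le\kappa^6\Lambda$. □
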